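# Estimating a Generic Average Derivative Direction from Biased Data with an Unknown Weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the direction of the density-weighted average derivative in a single-index model of dimension $d\ge4$. The data are biased by an unknown weight depending on both the covariates and the response. The weight and the design density satisfy only a size condition. The error probability is averaged over the direction and then maximized over the weight. If the link is bounded away from zero, Lipschitz in the response, and of smoothness exactly $s\in(1,(d-1)/2)$ in the index, a wavelet procedure returns a list of bounded length that approximates the direction at the rate $n^{-(d+1-2s)/\max(2d-2,\,d+2s)}$. This rate is minimax. If $s>(d-1)/2$, no list of bounded length is consistent, even when the link is known and the weight is continuous and nearly constant.

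## 1. Introduction

Let $(U,V)$ have density $g$, let $h$ be the density of $U\in\mathbb R^d$, and set $\varphi(x)=\mathbb E(V\mid U=x)$. The density-weighted average derivative is
$$\delta=\int h^2(x)\nabla\varphi(x)\,dx. \tag{1}$$
Since Stoker [1] and Powell et al. [2], average derivatives have mainly served to estimate index coefficients. We consider the single-index model
$$g(x,y)=h(x)\,q(\theta\cdot x,y),\qquad |\theta|=1, \tag{2}$$
and call the unknown conditional density $q$ the *link*. In this model $\delta$ is a multiple of $\theta$. The data are biased: they consist of i.i.d. pairs $(X_1,Y_1),\dots,(X_n,Y_n)$ with density
$$f(x,y)=\frac{w(x,y)g(x,y)}{\mu},\qquad \mu=\mathbb E(w(U,V)). \tag{3}$$

For $d=1$, Chesneau et al. [3] estimated $\delta$ from (3) with mean squared error $O(1/n)$. Their weight is bounded above and below and, as in Vardi [4], it is *known*. An unknown weight is usually handled by modelling the selection (see, e.g., Ahn and Powell [5] and Gilbert et al. [6]). When only its size is restricted, one obtains bounds or worst-case decisions (Aronow and Lee [7], Sahoo et al. [8]). Ma et al. [9] showed that Gaussian tails restore consistency in location and linear models, with a logarithmic minimax rate for the location.

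In this paper, $w$ is unknown and unstructured. Neither $w$ nor $h$ needs to be continuous. They enter (3) only through their product, so the length of $\delta$ is lost and the target is $\theta$. Two examples show what can be asked.

- The weight $1/q(\theta\cdot x,y)$ erases $\theta$. We therefore seek a guarantee for every weight and *most* directions.
- The weight $q(\theta'\cdot x,y)$ makes $f$ symmetric in $\theta$ and $\theta'$, so the data cannot decide between them. We therefore allow a *list* of answers whose length does not grow with $n$.

With these two concessions, and under the assumptions of Section 3, the outcome is governed by the smoothness $s$ of the link. If it is exactly $s\in(1,(d-1)/2)$, the minimax rate is
$$\rho_n=\begin{cases}n^{-\frac12+\frac{s-1}{d-1}}, & 1<s\le (d-2)/2,\\[2pt] n^{-\frac{d+1-2s}{d+2s}}, & (d-2)/2<s<(d-1)/2.\end{cases} \tag{4}$$
This rate improves with the dimension, and its exponent tends to the parametric one. For a link with a kink and $d=10$, it is $n^{-4/9}$. If $s>(d-1)/2$, consistency is impossible. We are not aware of an earlier polynomial rate for index coefficients under an unstructured unknown weight.

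The explanation is that the regression of $X_1$ on $(\theta\cdot X_1,Y_1)$ does not involve the link. It is a ratio of hyperplane integrals of $wh$. For almost every $\theta$, these integrals have $(d-1)/2$ derivatives, however rough $wh$ is. A rougher link can thus be separated from the bias.

Several ingredients come from earlier work. Generic identification under selection was studied in discrete models by Evans and Didelez [10], and generic orientation was used against confounding by Janzing and Schölkopf [11]. Lists are standard in robust learning (Charikar et al. [12]). Inverse regression is due to Li [13], and Hall and Li [14] studied it for typical directions. The smoothness of typical projections is classical (see Peres and Schlag [15]). Hristache et al. [16] refined average derivative estimators iteratively. Our statistic, an integrated product of empirical wavelet coefficients, is modelled on that of [3].

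Section 2 describes the estimator. Section 3 contains the assumptions and the results, and Section 4 the proofs.

## 2. Wavelet Methodology

Throughout, $d\ge4$, $\mathbb B$ and $\mathbb S$ are the unit ball and sphere of $\mathbb R^d$, and $\sigma$ is the uniform probability on $\mathbb S$. Set
$$\kappa=\frac{d-1}{2},\qquad p=\max\Big(2\kappa,\ \kappa+s+\frac12\Big),$$
so that $\rho_n=n^{-(\kappa+1-s)/p}$. We take $U\in\mathbb B$ and $V\in[0,1]$. Densities refer to $dx\,\nu(dy)$, where $\nu$ is a probability on $[0,1]$ that is not a point mass. Binary and continuous responses are both covered. We fix a point $y_0$ in the support of $\nu$.

### 2.1. Wavelets and Function Spaces

A *test function* is a $C^\infty$ function supported in $[-1,1]$. It is a *wavelet* if it is orthogonal to all polynomials of degree less than $d$. Fix a nonzero test function $\chi\ge0$, and set
$$\psi=\chi^{(2d)},\qquad \mathbf e(\tau)=(1,\tau,\dots,\tau^{d-1})^\top .$$
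The entries of $\mathbf e\psi$ and $\mathbf e\psi'$ are wavelets, as are their derivatives. At resolution $R\ge1$, write
$$W_\omega F(b)=\int F(b+\tau/R)\,\omega(\tau)\,d\tau .$$

Let $F_{\le R}$ and $F_{>R}$ be the parts of $F\in\mathbb L^2(\mathbb R)$ with frequencies $|\xi|\le R$ and $|\xi|>R$. We use the Sobolev norms $\|F\|_{H^r}$ and the Besov $B^s_{2,\infty}$ norms
$$\|F\|_{(s)}=\|F\|_2+\sup_{R\ge1}R^s\|F_{>R}\|_2\le C\|F\|_{H^s}.$$
Summing over dyadic frequency bands gives
$$\|F_{\le R}\|_{H^r}\le CR^{r-s}\|F\|_{(s)}\ \ (r>s),\qquad \|F_{>R}\|_{H^r}\le CR^{r-s}\|F\|_{(s)}\ \ (r<s). \tag{5}$$
For smoothness above $1/2$, both kinds of norm dominate $\|F\|_\infty$ and satisfy
$$\|FG\|\le C(\|F\|_\infty\|G\|+\|G\|_\infty\|F\|),\qquad \|\Phi(F)\|\le C(\Phi,\|F\|_\infty)\|F\| \tag{6}$$
for smooth $\Phi$ with $\Phi(0)=0$ (see Bahouri et al. [17, Section 2.8]). For any of these norms and a function $F(t,y)$, put
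$$\|F\|^{\rm Lip}=\sup_y\|F(\cdot,y)\|+\sup_{y\ne y'}\frac{\|F(\cdot,y)-F(\cdot,y')\|}{|y-y'|}.$$

### 2.2. Wavelet Estimator

Let $\mathcal R_\theta F(t)$ be the integral of $F$ over the slice $\{x\in\mathbb B:\theta\cdot x=t\}$. Set $a=wh$ and, for a multi-index $\alpha$,
$$A_\alpha(t,y)=\mathcal R_\theta\big(x^\alpha a(\cdot,y)\big)(t).$$
Write $A_0$, $\mathbf A_1$, and $\mathbf A_2$ when $x^\alpha$ is replaced by $1$, $x$, and $xx^\top$. Two facts motivate the estimator. The second is the classical projection estimate mentioned above.

**Proposition 1.** *Under (2) and (3), $\mathbb E(X_1\mid\theta\cdot X_1=t,\,Y_1=y)=\mathbf A_1(t,y)/A_0(t,y)$, whatever the link.*

**Proposition 2.** *Let $\pi$ be a probability on $\mathbb S$ giving mass at most $C_0t^{2r}$ to each ball of radius $t$. Then, for all $F\in\mathbb L^2(\mathbb B)$,*
$$\int\|\mathcal R_\theta F\|_{H^r}^2\,\pi(d\theta)\le C\|F\|_2^2 .$$
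*In particular, this holds for $\pi=\sigma$ and $r=\kappa$.*

We thus look for a direction along which the inverse regression is very smooth. The tuning constants are $\eta,T,c_0>0$ and an integer $j_0$. Only observations with $Y_i\in\mathcal Y=[y_0-\eta,y_0+\eta]\cap[0,1]$ are used.

*One step.* Take a direction $u\in\mathbb S$, a resolution $R$, and three blocks of observations. Divide $\mathcal Y$ into $M=\lceil R^{\kappa-1}\rceil$ intervals of equal length, called cells. For $b\in I=[-1/2,1/2]$, set $\tau_i=R(u\cdot X_i-b)$.

From the first block, compute in each cell $Q$ the local polynomial coefficients
$$\hat\Pi_Q(b)=\Big(\sum_{Y_i\in Q}\chi(\tau_i)X_i\mathbf e(\tau_i)^\top\Big)\Big(\sum_{Y_i\in Q}\chi(\tau_i)\mathbf e(\tau_i)\mathbf e(\tau_i)^\top\Big)^{-1}.$$
Replace this matrix by $0$ if it is undefined or has norm greater than $T$. In the second block, form the residuals $\tilde X_i=X_i-\hat\Pi_Q(b)\mathbf e(\tau_i)$, where $Q$ contains $Y_i$. Define
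$$\hat\beta(b)=\sum_{\text{block }2}\tilde X_i\psi(\tau_i),\quad \hat\Gamma(b)=\sum_{\text{block }2}\tilde X_iX_i^\top\psi'(\tau_i),\quad \hat D(b)=\sum_{\text{block }3}\psi'(\tau_i),$$
$$\hat S=\int_I\hat D(b)\hat\beta(b)\,db,\qquad \hat{\mathbf J}=\int_I\hat D(b)\hat\Gamma(b)\,db .$$
Let $\hat z$ be the vector orthogonal to $u$ such that $\hat S-\hat{\mathbf J}\hat z\in\mathbb Ru$, with $\hat z=0$ if there is no unique solution. The updated direction is
$$u^+=\frac{u-\hat z/R}{|u-\hat z/R|}. \tag{7}$$

*The list.* Let $j_1$ be the largest integer with $2^{j_1p}\le c_0n$. A *chain* applies (7) successively with $R=2^j$ for $j=j_0,\dots,j_1$. Level $j$ uses three fresh blocks whose sizes are independent Poisson variables of mean $N_j=n2^{j-j_1}/12$. If the sample is exhausted, the chain stops.

We start one chain from each point of a fixed $2^{-j_0(\kappa+1)}$-net of $\mathbb S$, using the same blocks for all chains. The list $\hat{\mathcal L}_n$ consists of their endpoints. Its length is bounded in terms of $d$ and $j_0$.

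## 3. Assumptions and Results

### 3.1. Assumptions

Fix a smooth function $0\le\zeta\le1$ that is supported in $I$, positive inside $I$, and equal to $1$ on $[-1/4,1/4]$. We regard $q$ as extended to $\mathbb R\times[0,1]$.

- **(H1)** There is a function $a^*$ with $\|a^*\|_{\mathbb L^2(\mathbb B)}\le K$ such that $1/a^*(x)\le w(x,y)h(x)\le a^*(x)$.
- **(H2)** We have $1/K\le q\le K$.
- **(H3($s$))** We have $\|q-1\|_{(s)}^{\rm Lip}\le K$.
- **(H4($s$))** For all $R\ge1$, $\|(\zeta\, q(\cdot,y_0))_{>R}\|_2\ge R^{-s}/K$.

Let $\mathcal F(s,K)$ be the class of triples $(w,h,q)$ satisfying these four conditions.

Assumption (H1) holds for some $K$ whenever $w$ and $h$ are bounded above and below. Assumptions (H3($s$)) and (H4($s$)) say that the smoothness of the link is exactly $s$. This is a self-similarity condition of the type used by Giné and Nickl [18]. It holds with $s=k+1/2$ for a piecewise smooth binary choice probability whose $k$th derivative is the first to jump and does so inside $I$. A kink has $s=3/2$, and a cubic spline has $s=7/2$.

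The upper bounds do not use that $h$ and $q(t,\cdot)$ integrate to one. If the variables have a larger range, one may therefore discard the observations outside $\mathbb B\times[0,1]$.

### 3.2. Main Results

We write $\mathbb P_\theta$ for the law of the data, the triple $(w,h,q)$ being understood.

**Theorem 3.** *Let $1<s<\kappa$, $K>0$, and $\varepsilon>0$. There are tuning constants and a constant $C$, independent of $n$, such that for all large $n$,*
$$\sup_{\mathcal F(s,K)}\int\mathbb P_\theta\big(\operatorname{dist}(\theta,\hat{\mathcal L}_n)>C\rho_n\big)\,\sigma(d\theta)\le\varepsilon . \tag{8}$$
*Suppose that an independent pilot estimator lies within $2^{-j_0(\kappa+1)}$ of $\theta$ with probability at least $1-\varepsilon$. Then the single chain started from it satisfies (8) with $2\varepsilon$ in place of $\varepsilon$.*

The accuracy required of the pilot does not depend on $n$. The constants, including the length of the list, are not optimized and may be very large. The next result needs no knowledge of $K$ and describes the exceptional directions.

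**Corollary 4.** *Let $1<s<\kappa$, and let $L_n\to\infty$ arbitrarily slowly. There are lists $\mathcal L_n$ of length at most $L_n$, built from the data, $p$, and $y_0$, such that for every triple in $\bigcup_K\mathcal F(s,K)$:*

*(i) $\operatorname{dist}(\theta,\mathcal L_n)=O_{\mathbb P}(\rho_n)$ for $\sigma$-almost every $\theta$;*

*(ii) $\operatorname{dist}(\theta,\mathcal L_n)=o_{\mathbb P}(n^{-1/p})$ for all $\theta$ outside a set of Hausdorff dimension at most $2s$.*

For a kink and any $d\ge5$, the exceptional set in (ii) has dimension at most $3$. Moreover, $p=d-1$ for all $s\le(d-2)/2$, so these lists adapt to $s$ in that range.

The rate cannot be improved.

**Theorem 5.** *Let $1<s<\kappa$, and let $K$ be large enough. For any estimated lists $\mathcal L_n$ of bounded length and any $\varepsilon_n=o(\rho_n)$,*
$$\inf_{\mathcal F(s,K)}\int\mathbb P_\theta\big(\operatorname{dist}(\theta,\mathcal L_n)\le\varepsilon_n\big)\,\sigma(d\theta)\longrightarrow0. \tag{9}$$
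*The infimum may be restricted to uniform $h$. If $s\le(d-2)/2$, it may also be restricted to any single link of the class. If $\varepsilon_n=o(\rho_n/\sqrt{\log n})$, it may further be restricted to $|\log w|\le\varepsilon$, for any fixed $\varepsilon>0$.*

Nor can the threshold $\kappa$ be raised.

**Theorem 6.** *Let $h$ be uniform, and let $q$ be a known link satisfying (H2) and (H3($s$)) with $s>\kappa$. Take any estimated lists $\mathcal L_n$ of bounded length and any $\varepsilon>0$. There is a continuous weight with $|\log w|\le\varepsilon$ such that, for $\sigma$-almost every $\theta$, $\operatorname{dist}(\theta,\mathcal L_n)$ does not tend to zero in probability.*

Theorem 6 applies to the logit and probit links. We do not treat $s=\kappa$ or $s\le1$.

## 4. Proofs

### 4.1. On the Construction of $\hat{\mathcal L}_n$

*Proof of Proposition 1.* On the slice $\theta\cdot x=t$, the conditional density of $X_1$ is proportional to $a(x,y)q(t,y)$. The second factor is constant there and cancels. $\square$

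*Proof of Proposition 2.* The Fourier transform of $\mathcal R_\theta F$ is $t\mapsto\hat F(t\theta)$. Multiplying $F$ by a smooth cutoff equal to $1$ on $\mathbb B$ and using the Cauchy–Schwarz inequality gives
$$|\hat F(t\theta)|^2\le C\int|\hat F(\xi)|^2(1+|t\theta-\xi|)^{-d-1}d\xi .$$
The image of $(1+|t|)^{2r}dt\,\pi(d\theta)$ under $(t,\theta)\mapsto t\theta$ gives bounded mass to all unit balls. Indeed, a unit ball centred at distance $\lambda\ge2$ from the origin confines $|t|$ to $[\lambda-1,\lambda+1]$ and $\theta$ to two caps of radius $C/\lambda$. The integral of $(1+|t\theta-\xi|)^{-d-1}$ against this measure is therefore bounded in $\xi$. Plancherel's identity concludes. $\square$

### 4.2. Intermediate Results

For $1<s<r\le\kappa$, set $\gamma=\min(1/4,(r-s)/(4s))$. Let $\operatorname{osc}(F,b)$ be the $\mathbb L^2[-1,1]$ distance from $\tau\mapsto F(b+\tau/R)$ to the polynomials of degree less than $d$.

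**Lemma 7.** *Let $\omega$ be a wavelet and $0<t<d$. Then*

*(i) $\|\operatorname{osc}(F,\cdot)\|_2+\|W_\omega F\|_2+R^{-1/2}\|W_\omega F\|_\infty\le CR^{-t}\|F\|_{(t)}$;*

*(ii) $\|W_\omega(AF)-A\,W_\omega F\|_2\le CR^{-s-\gamma}\|A\|_{H^r}\|F\|_{(s)}$.*

*Proof of Lemma 7.* (i) Taylor's formula gives $\|\operatorname{osc}(F,\cdot)\|_2\le C(\|F_{>R}\|_2+R^{-d}\|F_{\le R}^{(d)}\|_2)$, and (5) applies. Next, $|W_\omega F(b)|\le C\operatorname{osc}(F,b)$. Finally, $(W_\omega F)'=-RW_{\omega'}F$, so $\|W_\omega F\|_\infty^2\le2R\|W_\omega F\|_2\|W_{\omega'}F\|_2$.

(ii) Normalize both norms to $1$, and split $F$ at $R'=R^{1-1/(4s)}$. Since $|A(b+\tau/R)-A(b)|\le CR^{-1/2}$, the part $F_{>R'}$ contributes at most $CR^{-1/2}R'^{-s}=CR^{-s-1/4}$. By (5) and (6), both $F_{\le R'}$ and $AF_{\le R'}$ have $H^r$ norm at most $CR'^{\,r-s}$. By (i), they contribute at most $CR^{-r}R'^{\,r-s}=CR^{-s-(r-s)/(4s)}$. $\square$

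The regularity of the bias along $\theta$ is measured by
$$\mathcal N_r(\theta)^2=\|\mathcal R_\theta a^*\|_{H^r}^2+\sum_\alpha\frac1{\alpha!}\int\|A_\alpha(\cdot,y)\|_{H^r}^2\,\nu(dy).$$
For $\pi$ as in Proposition 2, (H1) yields
$$\int\mathcal N_r^2\,d\pi\le CK^2. \tag{10}$$

**Proposition 8.** *Let $1<s<r\le\kappa$ and $K,K_1>0$. There are $\eta,T,R_0,C$ with the following property. Suppose that $(w,h,q)\in\mathcal F(s,K)$, $\mathcal N_r(\theta)\le K_1$, $R\ge R_0$, and $|u-\theta|\le R^{-1-\gamma}$. If the three blocks have independent Poisson sizes of mean $N\ge R^p$, then, with probability at least $1-CR^p/N$,*
$$|u^+-\theta|\le C\big(R^{s-1-r}+R^{-\gamma}|u-\theta|\big).$$

*Proof of Proposition 8.* Put $z=R(u-\theta)$, so that $|z|\le R^{-\gamma}$, and $\nu_0=\nu(\cdot\mid\mathcal Y)$. We use the following conventions.

- A bar denotes the $\nu_0$-average over the cell containing $y$. Null cells are ignored.
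- For functions of $(b,y)\in I\times\mathcal Y$, $O_2$ and $O_\infty$ denote bounds in $\mathbb L^2(db\,\nu_0(dy))$ and $\mathbb L^\infty$. Averaging over cells preserves them.
- $\mathcal E$ denotes any function that is both $O_\infty(1)$ and $O_2(1/R)$.
- The constants $c_*,C_*$ do not depend on $\eta$. Other constants may, and $R_0$ is chosen last.

*Bounds on the slices.* We have $|A_\alpha|\le\mathcal R_\theta a^*\le C_*$. For an affine function $l$, the Cauchy–Schwarz inequality and $1/a\le a^*$ give $(\mathcal R_\theta|l|)^2\le C_*\mathcal R_\theta(l^2a)$. The same holds for $\bar a$. Take first $l=1$, then $l=v\cdot x-c$ with $v\perp\theta$, and minimize over $c$. For $|t|\le3/4$, we obtain
$$A_0\ge c_*,\qquad v^\top\big(\bar{\mathbf A}_2-\bar{\mathbf A}_1\bar{\mathbf A}_1^\top/\bar A_0\big)v\ge c_*|v|^2. \tag{11}$$

*Expansion of the local moments.* For a test function $\omega$, define
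$$[x^\alpha\omega]^u(b,y)=R\int_{\mathbb B}x^\alpha\omega\big(R(u\cdot x-b)\big)\,a(x,y)\,q(\theta\cdot x,y)\,dx,$$
and extend the notation entrywise. Note that $R(u\cdot x-b)=R(\theta\cdot x-b)+z\cdot x$. The integrand is thus supported in $|\theta\cdot x-b|\le2/R$, and these moments are $O_\infty(1)$.

We have $[x^\alpha\omega]^\theta=W_\omega(A_\alpha q)$, and $\partial_t(A_\alpha q)$ is bounded in $\mathbb L^2(dt\,\nu_0(dy))$. Together with Taylor's formula in $z$ and $\int\omega'=0$, this gives
$$[x^\alpha\omega]^\theta=A_\alpha q\int\omega+\mathcal E,\qquad [x^\alpha\omega]^u-[x^\alpha\omega]^\theta=|z|\mathcal E+O_\infty(|z|^2). \tag{12}$$

Now let $\omega$ be a wavelet. Writing $q=1+(q-1)$, Lemma 7 gives
$$[x^\alpha\omega]^\theta=A_\alpha W_\omega q+O_2(R^{-s-\gamma})=O_2(R^{-s}).$$
Expand in $z$ with a remainder $O_\infty(|z|^{i_0})$, where $\gamma(i_0-2)\ge s$. All derivatives of $\omega$ are wavelets, so the term of order $i<i_0$ is $O_2(|z|^iR^{-s})$. Hence
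$$[x^\alpha\omega]^u=[x^\alpha\omega]^\theta+[x^\alpha x^\top\omega']^\theta z+O_2(|z|^2R^{-s}), \tag{13}$$
$$[x^\alpha\omega]^u=A_\alpha W_\omega q+O_2(R^{-s-\gamma}),\qquad \mathcal E\,[x^\alpha\omega]^u=O_2(R^{-s-\gamma}). \tag{14}$$
The last bound uses $W_\omega q=O_\infty(R^{1/2-s})$.

*The population equation.* Set
$$G^u=\overline{[\chi\mathbf e\mathbf e^\top]^u},\quad H^u=\overline{[x\chi\mathbf e^\top]^u},\quad \Pi^u=H^u(G^u)^{-1},\quad \mathbf m=\overline{\mathbf A_1q}\,/\,\overline{A_0q}.$$
By (H2), (11), and (12), $G^u$ is uniformly positive definite and $\Pi^u$ is uniformly bounded. Take $T$ at least twice this bound. Since $\mathbf e(0)^\top\mathbf e\equiv1$, (12) gives $H^\theta-\mathbf m\,\mathbf e(0)^\top G^\theta=\mathcal E$. It follows that
$$\Pi^\theta=\mathbf m\,\mathbf e(0)^\top+\mathcal E,\qquad \Pi^u-\Pi^\theta=|z|\mathcal E+O_\infty(|z|^2). \tag{15}$$

The population versions of our three statistics are
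$$\beta^u=\int\big([x\psi]^u-\Pi^u[\mathbf e\psi]^u\big)d\nu_0,\qquad \Gamma^u=\int\big([xx^\top\psi']^u-\Pi^u[\mathbf ex^\top\psi']^u\big)d\nu_0,$$
and $D^u=\int[\psi']^ud\nu_0$. Their leading terms involve
$$\Gamma=\int(\mathbf A_2-\mathbf m\mathbf A_1^\top)W_{\psi'}q\,d\nu_0,\qquad D=\int A_0W_{\psi'}q\,d\nu_0,$$
which are both $O_2(R^{-s})$. By (13)–(15),
$$\begin{aligned}\Pi^u[\mathbf e\psi]^u-\Pi^\theta[\mathbf e\psi]^\theta&=(\Pi^u-\Pi^\theta)[\mathbf e\psi]^u+\Pi^\theta[(\mathbf e\psi)'x^\top]^\theta z+O_2(|z|^2R^{-s})\\&=\mathbf m[x^\top\psi']^\theta z+O_2(|z|R^{-s-\gamma}).\end{aligned}$$
Using (13)–(15) again, we find
$$\beta^u=\beta^\theta+\Gamma z+O_2(|z|R^{-s-\gamma}),\quad \Gamma^u=\Gamma+O_2(R^{-s-\gamma}),\quad D^u=D+O_2(R^{-s-\gamma}). \tag{16}$$

*Upper bound for $\beta^\theta$.* Choose a point $y_Q$ in each cell, and put $\tilde q(t,y)=q(t,y_Q)$ for $y\in Q$. Define $\tilde\Pi$ and $\tilde\beta$ as $\Pi^\theta$ and $\beta^\theta$, with $\tilde q$ in place of $q$. By (H3($s$)), $\Pi^\theta-\tilde\Pi=O_\infty(1/M)$. By (6) and Lemma 7(i), $W_\omega(A_\alpha(q-\tilde q))=O_2(R^{-s}/M)$ for each wavelet $\omega$. Since $s>1$,
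$$\beta^\theta-\tilde\beta=O_2(R^{-s}/M)=O_2(R^{-\kappa}).$$

Let $\mathbf M=\bar{\mathbf A}_1\Phi(\bar A_0)$, where $\Phi$ is smooth, $\Phi(0)=0$, and $\Phi(t)=1/t$ on $[c_*,C_*]$. By (6), $\int\|\mathbf M(\cdot,y)\|_{H^r}^2d\nu_0\le C$. By (11),
$$\tilde\beta(b)=\iint\big(\mathbf M(b+\tau/R,y)-\tilde\Pi\,\mathbf e(\tau)\big)\,(\bar A_0\tilde q)(b+\tau/R,y)\,\psi(\tau)\,d\tau\,d\nu_0 .$$
Here $\tilde\Pi\mathbf e$ is the least squares fit of $\mathbf M(b+\cdot/R,y)$ with weight $\chi\bar A_0\tilde q$. This weight is comparable to $\chi$. The fitting operator is therefore uniformly bounded on $\mathbb L^2[-1,1]$, and it fixes polynomials of degree less than $d$. So the inner integral is at most $C\operatorname{osc}(\mathbf M(\cdot,y),b)$ in norm. Lemma 7(i) yields
$$\beta^\theta=O_2(R^{-r}). \tag{17}$$

*Lower bound for the Jacobian.* Let $\mathbf J=\int_ID\,\Gamma\,db$, $q_0=q(\cdot,y_0)$, and $W_0=W_{\psi'}q_0$. By (H3($s$)) and (H4($s$)), for a small fixed $c>0$, the frequencies $cR<|\xi|\le R$ contribute at least $R^{-2s}$ to $\|\zeta q_0\|_2^2$. The function $|\widehat{\psi'}(\xi)|=|\xi|^{2d+1}|\hat\chi(\xi)|$ is bounded below on $c\le|\xi|\le1$. Hence $\|W_{\psi'}(\zeta q_0)\|_2\ge c_*R^{-s}$. Lemma 7 with $A=\zeta$ then gives $\int_IW_0^2\ge c_*R^{-2s}$.

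For $y\in\mathcal Y$, (H3($s$)) implies $\|W_{\psi'}q(\cdot,y)-W_0\|_2\le C_*\eta R^{-s}$ and $|\mathbf m-\bar{\mathbf A}_1/\bar A_0|\le C_*\eta$. Thus, up to errors of $\mathbb L^2(I)$ norm at most $C_*\eta R^{-s}$, the functions $D$ and $\Gamma$ equal
$$W_0\int A_0\,d\nu_0\qquad\text{and}\qquad W_0\int\big(\bar{\mathbf A}_2-\bar{\mathbf A}_1\bar{\mathbf A}_1^\top/\bar A_0\big)d\nu_0 .$$
In view of (11), we can fix $\eta$ so small that
$$\|\mathbf J\|\le CR^{-2s},\qquad v^\top\mathbf Jv\ge cR^{-2s}|v|^2\quad(v\perp\theta). \tag{18}$$

*The sampling error.* The retained observations of each block form a Poisson process of intensity $N'a\,q\,dx\,\nu_0(dy)$, where $N'=N\nu(\mathcal Y)/\mu\ge cN$. Multiply $\hat\beta$, $\hat\Gamma$, and $\hat D$ by $R/N'$, which does not change $u^+$. Then $\mathbb E\hat D=D^u$ and $\operatorname{Var}\hat D(b)\le CR/N$.

After multiplication by $R/(N'\nu_0(Q))$, the two sums defining $\hat\Pi_Q$ are unbiased for $(H^u,G^u)$, with variance at most $CR/(N\nu_0(Q))$. The map from these sums to $\hat\Pi_Q$ is bounded by $T$. It has bounded first and second derivatives in a ball of fixed radius around $(H^u,G^u)$. Its increment from that point is therefore globally at most linear, and its first-order Taylor remainder is globally at most quadratic. Hence
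$$\|\mathbb E\hat\Pi_Q-\Pi^u_Q\|+\mathbb E\|\hat\Pi_Q-\Pi^u_Q\|^2\le\frac{CR}{N\nu_0(Q)} .$$
Given the first block, $\hat\beta(b)$ has variance at most $CR/N$ and mean
$$\beta^u-\sum_Q\nu_0(Q)(\hat\Pi_Q-\Pi^u_Q)\,\overline{[\mathbf e\psi]^u}_Q .$$
The summands are independent. Since $N\ge R^{2\kappa}$, we get
$$|\mathbb E\hat\beta(b)-\beta^u(b)|\le CMR/N\le CR^{-\kappa},\qquad \operatorname{Var}\hat\beta(b)\le CR/N.$$
The same bounds hold for $\hat\Gamma$. Since $\hat D$ is independent of $(\hat\beta,\hat\Gamma)$, (16) and (17) give
$$\mathbb E\hat S=\mathbf Jz+O(R^{-s-r}+|z|R^{-2s-\gamma}),\qquad \mathbb E\hat{\mathbf J}=\mathbf J+O(R^{-2s-\gamma}). \tag{19}$$

The statistics at $b$ and $b'$ are independent when $|b-b'|>2/R$, and their means are $O_2(R^{-s})$. Therefore
$$\operatorname{Var}\hat S\le\frac CR\int_I\operatorname{Var}(\hat D\hat\beta)\,db\le C\Big(\frac{R^{-2s}}N+\frac R{N^2}\Big)\le CR^{-2s-2\kappa}\,\frac{R^p}N,$$
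and likewise for $\hat{\mathbf J}$. By Chebyshev's inequality, (19) holds without the expectations on an event of probability at least $1-CR^p/N$.

*Conclusion.* On this event, for large $R$, (18) holds for $\hat{\mathbf J}$ and all $v\perp u$, with other constants. So $\hat z$ is well defined. Let $z_\perp$ be the projection of $z$ on $u^\perp$; then $|z-z_\perp|=|z|^2/(2R)$. With $v=\hat z-z_\perp$,
$$cR^{-2s}|v|^2\le v^\top\hat{\mathbf J}v=v^\top(\hat S-\hat{\mathbf J}z_\perp)\le C|v|R^{-2s}\big(R^{s-r}+|z|R^{-\gamma}\big).$$
Since $\theta=u-z/R$, we have $|u^+-\theta|\le2|\hat z-z|/R$, and the claim follows. $\square$

The next three lemmas serve the lower bounds. The first builds a random weight, independent of $\theta$, that hides $\theta$. We write $\mathrm{TV}$ for the total variation distance.

**Lemma 9.** *Let $1\le r_1\le r_2<r_3$ with $r_3>\kappa$, let $\|\ell\|^{\rm Lip}_{H^{r_3}}<\infty$, and let $\lambda_1,\lambda_2>0$. Set*
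$$v_k=\sum_{i=1}^2\lambda_i(1+k)^{r_i},\qquad v=\sum_{i=1}^2\lambda_i\|\ell\|_{H^{r_i}}^{\rm Lip}.$$
*There is a continuous centred Gaussian field $Z$ on $\mathbb B\times[0,1]$ such that:*

*(i) $\mathbb EZ(x,y)^2\le Cv^2$ and $\mathbb E(Z(x,y)-Z(x,y'))^2\le Cv^2|y-y'|^2$;*

*(ii) $Z$ is Hölder in $\mathbb L^2(\mathbb P)$, with exponent $(1-r_2/r_3)/2$ and constant $C(\lambda_1+\lambda_2)\|\ell\|^{\rm Lip}_{H^{r_3}}$;*

*(iii) the laws of the fields $Z_\theta(x,y)=Z(x,y)+\ell(\theta\cdot x,y)$ satisfy*
$$\mathrm{TV}(Z_\theta,Z_{\theta'})^2\le C\sum_{k\ge0}v_k^{-2}(1+k)^{2\kappa-1}\min\big(1,k^2|\theta-\theta'|^2\big).$$

*Proof of Lemma 9.* For $r\ge1$ and $x\in\mathbb B$,
$$\|u\mapsto F(u\cdot x)\|_{H^r(\mathbb S)}\le C\|F\|_{H^r}. \tag{20}$$
Indeed, let $r$ be an integer. The function is bounded by $\|F\|_\infty$, and its derivatives up to order $r$ by $C|x|\sum_{i=1}^r|F^{(i)}(u\cdot x)|$. Under $\sigma$, the variable $u\cdot x$ has density at most $C/|x|$. This proves (20) for integers, and interpolation gives the other values.

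Let $(\phi_{k,l})_l$ be an orthonormal basis of the spherical harmonics of degree $k$. Let $c_{k,l}(x,y)$ be the coefficients of $u\mapsto\ell(u\cdot x,y)$. With independent standard normal variables $\xi_{k,l}$, define
$$Z=\sum_{k,l}v_k\xi_{k,l}c_{k,l}.$$
Then (i) follows from (20). The map $(x,y)\mapsto(u\mapsto\ell(u\cdot x,y))$ is $1/2$-Hölder into $\mathbb L^2(\mathbb S)$ and bounded into $H^{r_3}(\mathbb S)$. Interpolation gives (ii), and Kolmogorov's criterion gives a continuous version.

The addition formula (see Dai and Xu [19, Chapter 1]) gives
$$\sum_l\phi_{k,l}^2\le C(1+k)^{2\kappa-1},\qquad \sum_l|\nabla\phi_{k,l}|^2\le Ck^2(1+k)^{2\kappa-1}.$$
Since $r_3>\kappa$, the expansion of $\ell(u\cdot x,y)$ converges uniformly in $u$. Thus
$$Z_\theta=\sum_{k,l}\big(v_k\xi_{k,l}+\phi_{k,l}(\theta)\big)c_{k,l}.$$
So $Z_\theta$ is a fixed measurable function of a Gaussian sequence whose mean alone depends on $\theta$. Pinsker's inequality bounds $\mathrm{TV}^2$ by $\sum_{k,l}v_k^{-2}(\phi_{k,l}(\theta)-\phi_{k,l}(\theta'))^2$, which proves (iii). $\square$

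**Lemma 10.** *Let $\Lambda$ be a finite measure, with $\mathbb L^2$ norm $\|\cdot\|_\Lambda$. Let $\omega_t$ be functions with $|\omega_t|\le1/2$ and two bounded derivatives in $t$. The equal mixture of the Poisson processes of intensities $(1\pm\omega_t)\Lambda$ has Fisher information at most $C\|\omega_t\|_\Lambda^2\|\dot\omega_t\|_\Lambda^2$.*

*Proof of Lemma 10.* By convexity, the information is at most $2\|\dot\omega\|_\Lambda^2$. We may therefore assume $\|\omega\|_\Lambda\le1$. Relative to the process of intensity $\Lambda$, the two likelihoods are $L_t^\pm=e^{\mp\int\omega_td\Lambda}\prod(1\pm\omega_t)$, the product running over the points. Their average $L_t$ satisfies $1/L_t\le\prod m$, where $m=(1-\omega_t^2)^{-1/2}$. The information is thus at most $\mathbb E(\dot L_t^2\prod m)$.

Keep $m$ fixed. For signs $i,j$, the identity $\mathbb E\prod F=\exp\int(F-1)d\Lambda$ gives $\mathbb E(L^i_tL^j_{t'}\prod m)=e^{E_{ij}}$, where
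$$E_{ij}=\int\big((m-1)(1+i\omega_t+j\omega_{t'})+ij\,m\,\omega_t\omega_{t'}\big)d\Lambda .$$
At $t'=t$, we have $|E_{ij}|\le C\|\omega\|_\Lambda^2$, and both first derivatives are at most $C\|\omega\|_\Lambda\|\dot\omega\|_\Lambda$ in absolute value. Differentiating in $t$ and $t'$ and using $\sum ij=0$, we get
$$\mathbb E\Big(\dot L_t^2\prod m\Big)=\frac14\sum_{i,j}\Big(ij\,(e^{E_{ij}}-1)\int m\,\dot\omega^2d\Lambda+e^{E_{ij}}\,\partial_tE_{ij}\,\partial_{t'}E_{ij}\Big).$$
Each term has the required size. $\square$

**Lemma 11.** *Let $(P_\theta)$ be laws with $\mathrm{TV}(P_\theta,P_{\theta'})\le\Delta$ whenever $|\theta-\theta'|\le t$, where $t\le1$. Any estimated list $\mathcal L$ of length at most $L$ satisfies*
$$\int P_\theta(\operatorname{dist}(\theta,\mathcal L)\le\varepsilon)\,\sigma(d\theta)\le\Delta+CL(\varepsilon/t)^{d-1}.$$

*Proof of Lemma 11.* Draw $(\theta,\theta')$ uniformly among the pairs at distance at most $t$. Replacing $P_\theta$ by $P_{\theta'}$ costs at most $\Delta$. Given $\theta'$ and the data, $\theta$ is then uniform on a cap of radius $t$. The $L$ balls of radius $\varepsilon$ cover at most a fraction $CL(\varepsilon/t)^{d-1}$ of this cap. $\square$

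### 4.3. Proofs of the Main Results

*Proof of Theorem 3.* Suppose that $\mathcal N_r(\theta)\le K_1$ for some $r\in(s,\kappa]$. Take $C\ge1$ from Proposition 8, and set $C_1=2^{2+r-s}C$. Since $r-s\ge2\gamma$, we can choose $j_0$ such that, for all $R\ge2^{j_0}$,
$$R\ge R_0,\qquad C_1R^{-\gamma}\le1,\qquad C_1R^{s-r}\le R^{-\gamma}.$$

Consider a chain started within $2^{-j_0(\kappa+1)}$ of $\theta$. Its error is at most $C_1R^{s-1-r}$ on entering the level $R=2^{j_0}$. Whenever this bound holds on entering a level $R=2^j$, Proposition 8 applies conditionally on the earlier blocks. Except with probability $C2^{jp}/N_j$, the next error is at most
$$2CR^{s-1-r}=C_1(2R)^{s-1-r}.$$
The failure probabilities sum to at most $C'2^{j_1p}/n\le C'c_0$. For small $c_0$, we also have $N_j\ge2^{jp}$ at every level. The total block size is Poisson with mean at most $n/2$, so it exceeds $n$ with probability $O(1/n)$. For small $c_0$ and large $n$, the final error therefore satisfies
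$$\mathbb P_\theta\big(\text{error}>C''n^{-(r+1-s)/p}\big)\le\varepsilon/2. \tag{21}$$
Now take $r=\kappa$. By (10), we can choose $K_1$ with $\sigma(\mathcal N_\kappa>K_1)\le\varepsilon/2$ throughout the class. This proves (8). The claim about the pilot follows by conditioning on it. $\square$

*Proof of Corollary 4.* The constants $1/\eta$, $T$, $j_0$, and $1/c_0$ can be taken to be integers. Enumerate their possible values. Let $\mathcal L_n$ be the union of as many of the first corresponding lists as the bound $L_n$ allows. Each choice of constants is eventually included. By (21), $\operatorname{dist}(\theta,\mathcal L_n)=O_{\mathbb P}(n^{-(r+1-s)/p})$ whenever $\mathcal N_r(\theta)<\infty$.

Taking $r=\kappa$ in (10) gives (i). By Frostman's lemma (see Mattila [20]), a Borel set of dimension greater than $2r$ carries a probability $\pi$ as in Proposition 2. Hence (10) shows that $\{\mathcal N_r=\infty\}$ has dimension at most $2r$. The intersection of these sets over $r\in(s,\kappa]$ has dimension at most $2s$, which gives (ii). $\square$

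*Proof of Theorem 5.* Let $h$ be uniform, and let $R=2^J\asymp n^{1/p}$. We will choose a link, possibly random, and a deterministic function $\ell$ with
$$\|\ell\|_\infty\le C,\qquad \|\ell\|_{H^r}^{\rm Lip}\le C_rR^{r-s}\quad(r>s). \tag{22}$$

*The random weight.* Apply Lemma 9 with $(r_1,r_2,r_3)=(\kappa,\kappa+2,\kappa+3)$ and $\lambda_i=\lambda R^{s-r_i}$. Then $v\le C\lambda$, and we take $\lambda\le1$ so small that $v\le1$. Splitting the sum in Lemma 9(iii) at $k=R$ gives
$$\mathrm{TV}(Z_\theta,Z_{\theta'})\le C\lambda^{-1}R^{\kappa+1-s}|\theta-\theta'|. \tag{23}$$

Set $w=e^Z$. Lemma 9(i), Dudley's entropy bound, and Gaussian concentration (see Adler and Taylor [21]) give $\mathbb E\exp(2\sup_y|Z(x,y)|)\le C(d)$. So (H1) holds with probability at least $3/4$ if $K$ is large. With Lemma 9(ii), Dudley's bound also gives $\mathbb E\|Z\|_\infty\le C\lambda\sqrt{\log n}$. For the last assertion of the theorem, we take $\lambda=c\varepsilon/\sqrt{\log n}$, so that $|\log w|\le\varepsilon$ with probability at least $3/4$. Otherwise $\lambda$ is constant.

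*Reduction.* Consider a Poisson process of intensity $C_2n\,e^{Z(x,y)}q(\theta\cdot x,y)\,dx\,\nu(dy)$. Choose $C_2$ so that its total mass is at least $2n$ under (H1). It then supplies $n$ i.i.d. observations from (3) with probability tending to one. Let $P_\theta$ be its law after averaging over $Z$ and $q$. It suffices to prove
$$\mathrm{TV}(P_\theta,P_{\theta'})\le C|\theta-\theta'|/(\lambda\rho_n). \tag{24}$$
Indeed, $\varepsilon_n=o(\lambda\rho_n)$, so Lemma 11 with $t=(\varepsilon_n\lambda\rho_n)^{1/2}$ shows that the average success probability tends to zero. The random triple belongs to the required class with probability at least $1/2$, and (9) follows.

To prove (24), we also reveal $Z_\theta$. Let $\Delta(F)$ be the total variation distance between the conditional laws of the process under $\theta$ and $\theta'$, when the revealed field equals $F$. By (23), it remains to show
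$$\mathbb E\,\Delta(Z_\theta)\le CR^{\kappa+1-s}|\theta-\theta'|. \tag{25}$$
We will use $\sup_{x,y}\mathbb Ee^{2Z_\theta(x,y)}\le C$.

*The case $s\le\kappa-1/2$.* Take any link of the class. By (6), $\|\log q\|_{(s)}^{\rm Lip}\le C$. For the increments in $y$, this uses
$$\log q_1-\log q_0=(q_1-q_0)\int_0^1\big(q_0+t(q_1-q_0)\big)^{-1}dt.$$
Put $\ell=(\log q)_{\le R}$ and $\tilde\ell=(\log q)_{>R}$. By (5), we have (22) and $\sup_y\|\tilde\ell(\cdot,y)\|_{H^1}\le CR^{1-s}$.

The conditional intensity is $C_2n\exp(F(x,y)+\tilde\ell(\theta\cdot x,y))$. For Poisson processes, $\mathrm{TV}$ is at most the $\mathbb L^2$ distance between the square roots of the intensities. Integrating along the arc from $\theta$ to $\theta'$, we obtain
$$\mathbb E\Delta(Z_\theta)^2\le Cn\iint\big(\tilde\ell(\theta\cdot x,y)-\tilde\ell(\theta'\cdot x,y)\big)^2dx\,d\nu\le CnR^{2-2s}|\theta-\theta'|^2.$$
As $n\asymp R^{2\kappa}$, this is (25).

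*The case $s>\kappa-1/2$.* We use random signs, as in the lower bounds of Bickel and Ritov [22]. Let $m_j=1$ for $5\le j\le J$, and $m_j=R/8$ for $j>J$. At each level $j\ge5$, take $m_j$ translates of the bump
$$c\,2^{-js}(2^j/m_j)^{1/2}\psi(2^jt),$$
where $c$ is so small that all bumps are bounded by $1/2$. Their supporting intervals have total length at most $3/8$, so we can place them disjointly in $[-1/4,1/4]$. Give independent random signs to the bumps of the levels $j>J$. Let $G_j$ be the sum of the bumps of level $j$, and set
$$q(t,y)=1+\iota(y)\sum_{j\ge5}G_j(t),\qquad \iota(y)=|y-y_0|-\int|y'-y_0|\,\nu(dy').$$
Since $|\iota|\le1$ and $\int\iota\,d\nu=0$, this is a conditional density satisfying (H2). Also, $\iota(y_0)\ne0$.

We have $\|G_j\|_2\asymp2^{-js}$ and $\|(G_j)_{>R'}\|_2\le C2^{-js}\min(1,(2^j/R')^d)$ for all $R'\ge1$. Summing over $j$ gives (H3($s$)). For $F_0=\zeta q(\cdot,y_0)$, disjointness of the supports and $d$ integrations by parts give
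$$|\langle F_0,G_j\rangle|=|\iota(y_0)|\,\|G_j\|_2^2,\qquad |\langle (F_0)_{\le R'},G_j\rangle|\le CR'^{\,d-s}2^{-jd}\|G_j\|_2 .$$
Thus $\|(F_0)_{>R'}\|_2\ge c'2^{-js}-CR'^{\,d-s}2^{-jd}$. Taking $2^j$ comparable to a large multiple of $R'$ gives (H4($s$)). All these links therefore belong to the class if $K$ is large.

Put $\ell=\sum_{j\le J}\log(1+\iota G_j)$. By scaling, the $j$th term has $\|\cdot\|_{H^r}^{\rm Lip}$ norm at most $C_r2^{j(r-s)}$, so (22) holds. Given the field $F$ and the signs, the intensity is
$$\Big(1+\iota(y)\sum_{j>J}G_j(\theta\cdot x)\Big)\Lambda,\qquad \Lambda=C_2n\,e^Fdx\,d\nu .$$
First keep finitely many bumps, and move $\theta$ along a great circle at unit speed. The likelihood factorizes over the bumps. The corresponding scores are centred, and they are independent because they depend on disjoint slabs. By Lemma 10, the Fisher information, averaged over $F$, is at most
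$$Cn^2\sum_{j>J}m_j\,\frac{2^{-2js}}{m_j}\,\frac{2^{2j(1-s)}}{m_j}\le Cn^2R^{1-4s}.$$
Total variation is at most the integral of the square root of the information along the arc. The truncated intensities converge uniformly, so the bound passes to the full link:
$$\mathbb E\Delta(Z_\theta)\le CnR^{1/2-2s}|\theta-\theta'|.$$
As $n\asymp R^{\kappa+s+1/2}$, this is (25). $\square$

*Proof of Theorem 6.* As above, $\|\log q\|_{(s)}^{\rm Lip}<\infty$. Apply Lemma 9 with $\ell=\log q$ and $\kappa<r_1=r_2<r_3<s$. Take $\lambda_1=\lambda_2$ so small that $\mathbb P(\|Z\|_\infty\le\varepsilon)>0$, and set $w=e^Z$. Since $r_1>\kappa$, dominated convergence in Lemma 9(iii) shows that
$$\Delta(t):=\sup_{|\theta-\theta'|\le t}\mathrm{TV}(Z_\theta,Z_{\theta'})\longrightarrow0\qquad(t\to0).$$
The density (3) is proportional to $e^{Z_\theta}$, so the law of the sample is a function of $Z_\theta$. If the lists have length at most $L$, Lemma 11 gives, for every $n$,
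$$\mathbb E\int\mathbb P_\theta\big(\operatorname{dist}(\theta,\mathcal L_n)\le t^2\big)\,\sigma(d\theta)\le\Delta(t)+CLt^{d-1}.$$
By Fatou's lemma, the right side also bounds the measure of the set of pairs $(Z,\theta)$ at which the lists are consistent. Letting $t\to0$ shows that this set is null. Fubini's theorem provides a realization of $Z$ with the required properties. $\square$
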